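\documentclass[journal,11pt,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\DeclareMathOperator{\E}{\mathbb{E}}
\newcommand{\bt}{\mathbf{t}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\ones}{\mathbf{1}}

\begin{document}

\title{A Short Proof of a Performance Guarantee for\\
Two-Stage Estimation of Sparse Signals}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short proof of the main theorem of Wei and Hero on two-stage
adaptive estimation of a Bernoulli-Gaussian signal with known parameters. The
theorem bounds the mean $q$th-power error on the signal support, for every $q>0$,
in terms of a Chernoff coefficient. We use the convexity of $x^{-q/2}$ to bound the
second-stage cost from both sides for every outcome of the first stage. The
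finite-dimensional guarantee, its high-dimensional limit, and the tightness of that
limit at low and high signal-to-noise ratio all follow from this pair of bounds,
without solving for the optimal policy. The probability in the finite-dimensional
guarantee refers, as in the original proof, to an event in the first stage. We also
show that the guarantee holds with no exceptional event once its slack parameter is
at least $(q+2)/(2Np)$, where $Np$ is the mean support size. For squared error, a
restriction of this order is necessary.
\end{abstract}

\begin{IEEEkeywords}
Adaptive sensing, sparse signals, resource allocation, Chernoff coefficient, convexity.
\end{IEEEkeywords}

\section{Introduction}

A sensor is adaptive when its early measurements decide where its remaining effort
is spent. If the signal is sparse, a first pass over all components can indicate
which of them are likely to be nonzero, and a second pass can measure those
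components more precisely.

Bashan, Raich, and Hero \cite{bashan} derived an optimal two-stage policy of this
kind, and Wei and Hero \cite{multistage} extended it to a broad class of estimation
losses. In \cite{source}, Wei and Hero then quantified its advantage over uniform
sensing. Their main result \cite[Thm.~1]{source} bounds the mean $q$th-power error in
terms of a Chernoff coefficient. It has three parts: a probabilistic bound in finite
dimension $N$, a bound as $N\to\infty$, and the tightness of the latter at low and
high signal-to-noise ratio (SNR).

Related work gives guarantees for adaptive support recovery \cite{haupt} and limits
on what adaptation can achieve \cite{arias}. Extensions of the present model to moving
targets \cite{dynamic} and to several target classes \cite{multiclass} have been
analyzed by comparing oracle and uniform policies. We know of no proof of the
Chernoff-coefficient bound other than the original one.

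That proof inserts a proportional allocation into the cost and uses a tail bound to
replace its random normalization by a constant. It then changes measure, checks the
concavity of an auxiliary function by differentiating twice, and applies Jensen's
inequality. Tightness is argued separately, from the sorted and thresholded form of
the optimal allocation derived in \cite{multistage} and from the limiting behavior of
the auxiliary function.

This paper replaces those steps with one observation. The cost is a convex,
homogeneous function of the vector of posterior precisions, and it is easy to
evaluate at two vectors, a uniform one and a proportional one. A positive combination
of the two is feasible, which gives an upper bound. The proportional vector is the
best among all vectors with the same sum, which gives a lower bound. All three parts
of the theorem (Theorem~\ref{thm:main}) follow from these bounds. The change of
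measure, the auxiliary function, and the form of the optimal allocation are not
needed. A tail bound is used only to reproduce the explicit probability in the first
part.

The finite-dimensional part needs one clarification. In \cite{source} it is worded
as a bound on the mean error that holds with a certain probability, although the mean
error is not random. Read as a deterministic inequality for every slack $\epsilon>0$,
it is false, as we show in Section~\ref{subsec:finite}. Theorem~\ref{thm:main} states
it in the sense established by the proof in \cite{source}, with the same bound and
the same probability. As a supplement, Theorem~\ref{thm:sure} proves the deterministic
inequality for $\epsilon\ge(q+2)/(2Np)$, where $p$ is the mean fraction of nonzero
components.

The ingredients are not new. The proportional allocation is due to \cite{bashan} for
$q=2$ and is the one used in \cite{source}, from which we also take the application
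of Bernstein's inequality. Our two convexity steps are the standard proofs of the
Minkowski and H\"older inequalities for a negative exponent \cite{hlp}. The concavity
used in \cite{source} is another form of the same Minkowski inequality. The saving
comes from applying these steps to the precision vector before taking any
expectation.

Sections~\ref{sec:prob} and \ref{sec:policy} set up the model and the allocation
problem. Section~\ref{sec:results} contains the theorems and their proofs, and
Section~\ref{sec:concl} concludes. The appendix proves a moment bound that is needed
only for Theorem~\ref{thm:sure}.

\section{Problem formulation}
\label{sec:prob}

The model is that of \cite{source}. The pairs $(I_i,x_i)$, $i=1,\dots,N$, are
independent. The indicator $I_i$ equals $1$ with probability $p$, in which case
$x_i\sim\mathcal N(\mu,\sigma^2)$; otherwise $I_i=x_i=0$. We take $0<p\le1$, since
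there is no error when $p=0$, and by symmetry $\mu\ge0$. Spending effort $e>0$ on
component $i$ returns $x_i$ plus independent $\mathcal N(0,\nu^2/e)$ noise, and zero
effort returns nothing. All parameters are known, and the total effort is normalized
to $N$. The ratio $r=\sigma^2/\nu^2>0$ measures the SNR, and $s=\mu^2/\sigma^2$ is
held fixed.

The first stage spends effort $\lambda\in[0,1]$ on each component. The second stage
spends efforts $\lambda_i\ge0$, which may depend on the first-stage observations and
sum to $N(1-\lambda)$. The error of an estimate $\hat{\mathbf x}$ is
$\E\sum_i I_i|\hat x_i-x_i|^q$, where $q>0$. Throughout, we write
\[
k=\frac q2,\qquad \gamma=\frac1{k+1}=\frac2{q+2},\qquad
a=1+r\lambda,\qquad b=r(1-\lambda).
\]

Let $z_i$ be the $i$th first-stage observation multiplied by $\sqrt\lambda/\nu$, or
an independent standard Gaussian variable if $\lambda=0$. Given $I_i=0$, its density
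$f_0$ is $\mathcal N(0,1)$. Given $I_i=1$, its density $f_1$ is
$\mathcal N(\sqrt{sr\lambda},1+r\lambda)$. With $f_p=pf_1+(1-p)f_0$, the posterior
probabilities
\[
P_i=\mathbb P(I_i=1\mid z_i)=pf_1(z_i)/f_p(z_i)
\]
are i.i.d., lie in $(0,1]$, and have mean $p$.

\section{Effort allocation policies}
\label{sec:policy}

\subsection{Optimal two-stage policy}

Given $I_i=1$ and the observations from both stages, $x_i$ is Gaussian with variance
$\sigma^2/t_i$, where $t_i=a+r\lambda_i$. We call $\bt=(t_1,\dots,t_N)$ the precision
vector. The mean of this Gaussian is the best estimate. Its $q$th-power error is
$m_q\sigma^qt_i^{-k}$, where $m_q$ is the $q$th absolute moment of $\mathcal N(0,1)$.
Since $\bt$ is determined by the first stage, the error conditioned on that stage, in
units of $m_q\sigma^qNp$, is
\[
L(\bt)=\frac1{Np}\sum_{i=1}^N P_i\,t_i^{-k}.
\]
The function $L$ is convex on $(0,\infty)^N$, and $L(c\bt)=c^{-k}L(\bt)$ for $c>0$.
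The optimal cost-to-go and the optimal mean errors are
\begin{equation}\label{eq:V}
V_\lambda=\min\Big\{L(\bt):\ t_i\ge a,\ \frac1N\sum_i t_i=1+r\Big\},\qquad
j_N(\lambda)=\E V_\lambda,\qquad j_N=\inf_{\lambda\in[0,1]}j_N(\lambda).
\end{equation}
Thus $V_\lambda$ and $j_N$ are the quantities $J_1^*$ and $J_0^*$ of
\cite[Eqs.~(7), (8)]{source}, divided by $m_q\sigma^qNp$.

\subsection{Non-adaptive policy}

Uniform sensing gives $\bt=(1+r)\ones$, where $\ones$ is the all-ones vector, and has
mean error $(1+r)^{-k}$. The gain due to adaptation is therefore $G=(1+r)^{-k}/j_N$.

\section{Performance guarantees}
\label{sec:results}

The guarantees involve the Chernoff coefficients
$C_\alpha=\int f_1^\alpha f_p^{1-\alpha}$, $0<\alpha\le1$. By the definition of $P_i$,
we have $\E P_i^\alpha=p^\alpha C_\alpha$. Put
\begin{equation}\label{eq:w}
C=C_\gamma,\qquad D=C^{-1/(1-\gamma)},\qquad w=\E P_i^\gamma=p^\gamma C,
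\qquad\text{so that}\quad w^{k+1}=pD^{-k}.
\end{equation}
These quantities depend on $r$ and $\lambda$ only through $r\lambda$. They are
continuous in $r\lambda$ by dominated convergence, and $D=1$ when $r\lambda=0$. For
$\epsilon\ge0$, define
\[
B_\epsilon(\lambda)=\Big(a+\frac{bD}{1+\epsilon}\Big)^{-k},\qquad
B_\epsilon=\min_{\lambda\in[0,1]}B_\epsilon(\lambda)
=\Big[1+r+r\max_{\lambda\in[0,1]}\Big(\frac D{1+\epsilon}-1\Big)(1-\lambda)\Big]^{-q/2}.
\]
In our units, $B_\epsilon$ and $B_0$ are the bounds in \cite[Eqs.~(18), (19)]{source}.

\subsection{Estimation gain: fixed fraction $p$ of nonzero components}

The next statement is \cite[Thm.~1]{source}. Part (a) has the form established in
\cite[Eqs.~(24)--(27)]{source}: with the stated probability, the cost-to-go lies
below a random variable whose mean obeys the stated bound.

\begin{theorem}[Wei and Hero]\label{thm:main}
Under the model of Section~\ref{sec:prob}, with $p$, $q$, and $s$ fixed, the following
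hold.
\begin{enumerate}
\item[(a)] Let $N\ge1$, $\epsilon>0$, and $\lambda\in[0,1]$. In particular, $\lambda$
may be chosen so that $B_\epsilon(\lambda)=B_\epsilon$. There is a random variable
$Z\ge0$ with $\E Z=B_\epsilon(\lambda)$ such that $V_\lambda\le Z$ with probability
at least $1-\delta$, where
\begin{equation}\label{eq:delta}
\delta=\exp\Big(-\frac{C^2Np^\gamma\epsilon^2}{2(v+\epsilon C/3)}\Big),\qquad
v=\begin{cases}
p^\gamma(C_{2\gamma}-C^2),&0<\gamma\le\frac12,\\
p^{1-\gamma}-p^\gamma C^2,&\frac12<\gamma<1.
\end{cases}
\end{equation}
\item[(b)] The limits $j_\infty(\lambda)=\lim_Nj_N(\lambda)$ and $j_\infty=\lim_Nj_N$
exist, and
\begin{equation}\label{eq:limit}
j_\infty\le B_0,\qquad
\lim_{N\to\infty}G\ge
\Big[1+\frac r{r+1}\max_{\lambda\in[0,1]}(D-1)(1-\lambda)\Big]^{q/2}.
\end{equation}
\item[(c)] In each inequality of \eqref{eq:limit}, the ratio of the two sides tends
to $1$ as $r\to0$ and as $r\to\infty$. Moreover, $B_0(\lambda)/j_\infty(\lambda)\to1$
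whenever $r\to\infty$ and $\lambda\to0$ together.
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
Fix $\lambda$ and define
\[
X=\frac1{Nw}\sum_iP_i^\gamma,\qquad Y=\frac1{Np}\sum_iP_i,\qquad
u_i=\frac{P_i^\gamma}{wX}.
\]
Then $\E X=\E Y=1$ and $\sum_iu_i=N$. By \eqref{eq:w},
$P_i/p=D^{-k}X^{k+1}u_i^{k+1}$, so
\[
L(\ones)=Y,\qquad L(\bu)=D^{-k}X^{k+1}.
\]
Let $\epsilon\ge0$, $d=D/(1+\epsilon)$, and $\theta=a/(a+bd)$. We claim that for every
outcome of the first stage,
\begin{equation}\label{eq:key}
\boxed{\ \frac{X^{k+1}}{[(1+r)D]^k}\ \le\ V_\lambda\ \le\
B_\epsilon(\lambda)\Big[\theta Y+(1-\theta)\frac{X^{k+1}}{(1+\epsilon)^k}\Big].\ }
\end{equation}
The upper bound is the homogeneity and convexity of $L$, applied at the feasible vector
\[
a\ones+b\bu=(a+bd)\big[\theta\ones+(1-\theta)\bu/d\big].
\]
The lower bound is the convexity of $x^{-k}$ with weights $u_i/N$: every feasible
$\bt$ satisfies
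\[
L(\bt)=L(\bu)\sum_i\frac{u_i}N\Big(\frac{t_i}{u_i}\Big)^{-k}\ge L(\bu)(1+r)^{-k}.
\]

(a) Take $Z=B_\epsilon(\lambda)[\theta Y+(1-\theta)X]$, which has mean
$B_\epsilon(\lambda)$. By \eqref{eq:key}, $V_\lambda\le Z$ unless $X>1+\epsilon$.
Bernstein's inequality \cite[Ch.~2]{blm} states that the average of $N$ i.i.d.\
variables in $[0,1]$, each of variance at most $\tau$, exceeds its mean by more than
$\eta>0$ with probability at most $\exp(-N\eta^2/(2(\tau+\eta/3)))$. The second moment
of $P_i^\gamma$ is $p^{2\gamma}C_{2\gamma}$ if $\gamma\le1/2$, and is at most
$\E P_i=p$ otherwise. We may therefore take $\tau=p^\gamma v$ and $\eta=\epsilon w$,
which gives $\mathbb P(X>1+\epsilon)\le\delta$.

(b) Feasible vectors for two blocks of components can be concatenated, so
$Nj_N(\lambda)$ is subadditive in $N$. By Fekete's subadditive lemma, $j_N(\lambda)$
converges to its infimum over $N$. Hence $j_N\ge\inf_\lambda j_\infty(\lambda)$ for all
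$N$, while $\limsup_Nj_N\le j_\infty(\lambda)$ for all $\lambda$, so
$j_N\to\inf_\lambda j_\infty(\lambda)$. Since $0\le X\le1/w$, the law of large numbers
gives $\E X^{k+1}\to1$. Taking expectations in \eqref{eq:key} with $\epsilon=0$ yields
\begin{equation}\label{eq:sandwich}
[(1+r)D]^{-k}\le j_\infty(\lambda)\le B_0(\lambda)=(a+bD)^{-k}.
\end{equation}
Minimizing over $\lambda$ proves \eqref{eq:limit}.

(c) For both inequalities, the ratio of the larger side to the smaller is
$B_0/j_\infty$. By \eqref{eq:sandwich},
\[
\big[(1+r)\max_\lambda D\big]^{-k}\le j_\infty\le B_0.
\]
As $r\to0$, we have $D\to1$ uniformly in $\lambda$, so both outer terms tend to $1$.
For $r\to\infty$, the inequalities
$(pf_1)^{1-\gamma}\le f_p^{1-\gamma}\le(pf_1)^{1-\gamma}+f_0^{1-\gamma}$ and
$f_1\le(1+r\lambda)^{-1/2}$ give
\[
p^{1-\gamma}\le C\le p^{1-\gamma}+(1+r\lambda)^{-\gamma/2}\int f_0^{1-\gamma}.
\]
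Thus $D\le1/p$ always, and $D\to1/p$ along $\lambda=r^{-1/2}$. It follows that
\[
\Big(\frac p{1+r}\Big)^k\le j_\infty\le B_0\le B_0(r^{-1/2})\sim\Big(\frac pr\Big)^k.
\]
Finally, \eqref{eq:sandwich} gives $1\le B_0(\lambda)/j_\infty(\lambda)\le((1+r)/b)^k$,
and the right side tends to $1$ as $r\to\infty$ and $\lambda\to0$.
\end{IEEEproof}

\subsection{Estimation gain: finite $N$ with no exceptional event}
\label{subsec:finite}

The proof of Theorem~\ref{thm:main} is complete, and the remaining results supplement
it. Part (a) does not control the error on an event of probability up to $\delta$.
Because \eqref{eq:key} holds for every outcome, a moment bound can account for this
event as well.

\begin{theorem}\label{thm:sure}
Under the model of Section~\ref{sec:prob}, if $\epsilon\ge(k+1)/(Nw)$, then
$j_N(\lambda)\le B_\epsilon(\lambda)$. In particular, for every $N\ge1$,
\[
j_N\le B_\epsilon\qquad\text{whenever}\qquad\epsilon\ge\frac{q+2}{2Np}.
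\]
\end{theorem}

\begin{IEEEproof}
Lemma~\ref{lem:moment} in the appendix, with $W_i=P_i^\gamma$, gives
$\E X^{k+1}\le(1+\epsilon)^k$. Now take expectations in \eqref{eq:key}. The second
assertion follows because $w\ge\E P_i=p$ for every $\lambda$.
\end{IEEEproof}

For fixed $p$ and large $N$, this covers the choice $\epsilon=\omega(1/\sqrt N)$ made
in \cite{source}. Also, \eqref{eq:delta} gives $\delta\ge\exp(-3Nw\epsilon/2)$, so the
first hypothesis of Theorem~\ref{thm:sure} holds whenever $\delta\le e^{-3(q+2)/4}$.
For squared error, then, the exceptional event can be dropped whenever
Theorem~\ref{thm:main}(a) promises probability at least $0.96$.

\begin{remark}
Some restriction on $\epsilon$ is necessary. Let $q=2$, $p<1$, and $K=\sum_iI_i$. For
any feasible $\bt$ determined by the first stage, the Cauchy--Schwarz inequality gives
\[
\E\sum_i\frac{P_i}{t_i}=\E\sum_i\frac{I_i}{t_i}\ge\frac{\E K^2}{N(1+r)},
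\qquad\text{so}\qquad
j_N\ge\frac p{1+r}\Big(1+\frac{1-p}{Np}\Big).
\]
This is an oracle bound of the type used in \cite{source,multiclass}. On the other
hand, $B_\epsilon\le B_\epsilon(r^{-1/2})\sim(1+\epsilon)p/r$ as $r\to\infty$. Hence,
for every $N$ and every $\epsilon<(1-p)/(Np)$, the deterministic inequality
$j_N\le B_\epsilon$ fails for large $r$. Theorem~\ref{thm:sure} proves it for all $r$
when $\epsilon\ge2/(Np)$.
\end{remark}

\subsection{Estimation gain: vanishing fraction $p$ of nonzero components}

Theorem~\ref{thm:sure} also gives the bound of \cite[Cor.~1]{source}, with no division
into cases according to $\gamma$ or the rate of $\epsilon$.

\begin{corollary}
Fix $q$, $r$, and $s$, and let $D_0=(\int f_1^\gamma f_0^{1-\gamma})^{-1/(1-\gamma)}$.
If $p\to0$ and $Np\to\infty$, then
\[
\liminf G\ge\Big[1+\frac r{r+1}\max_{\lambda\in[0,1]}(D_0-1)(1-\lambda)\Big]^{q/2}.
\]
\end{corollary}

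\begin{IEEEproof}
Fix a maximizing $\lambda$ and take $\epsilon=(q+2)/(2Np)\to0$.
Theorem~\ref{thm:sure} gives $G\ge(1+r)^{-k}/B_\epsilon(\lambda)$. The integrand
defining $C$ is at most $f_0+f_1$, so $D\to D_0$ by dominated convergence.
\end{IEEEproof}

\section{Conclusion and future work}
\label{sec:concl}

The guarantee of Wei and Hero, including its tightness, follows from the two-sided
bound \eqref{eq:key}. The proof also explains why the Chernoff coefficient appears.
For large $N$, precision distributed in proportion to $P_i^\gamma$ is worth $D$ times
as much as precision distributed uniformly. The upper bound in \eqref{eq:sandwich}
awards this factor to the second-stage precision $b$, and the lower bound awards it
to the whole precision $a+b$.

With more than two stages, the final cost is still convex and homogeneous in the
precision vector, but the posterior probabilities become dependent. It would be of
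interest to find a version of \eqref{eq:key} with one term for each stage.

\appendix[Moment bound]

The proof below uses the leave-one-out argument familiar from Rosenthal's inequality
\cite{rosenthal}. Sharp bounds of a similar form for binomial and Poisson variables
are given by Ahle \cite{ahle}.

\begin{lemma}\label{lem:moment}
Let $W_1,\dots,W_N$ be independent with values in $[0,1]$, and let $S=\sum_iW_i$ have
mean $n>0$. For every real $k>0$,
\[
\E\big[(S/n)^{k+1}\big]\le\Big(1+\frac{k+1}n\Big)^k.
\]
\end{lemma}

\begin{IEEEproof}
Put $x=(\E S^{k+1})^{1/(k+1)}$. Since $S\le1+S-W_i$, and $S-W_i$ is independent of
$W_i$,
\[
x^{k+1}=\sum_i\E[W_iS^k]\le\sum_i\E[W_i]\,\E[(1+S-W_i)^k]
\le n\E[(1+S)^k]\le n(1+x)^k.
\]
The last step uses $\|1+S\|_k\le\|1+S\|_{k+1}\le1+x$. The tangent to the convex
function $y^{k+1}$ at $y=1+x$ gives $x^{k+1}\ge(x-k)(1+x)^k$. Therefore $x\le n+k$,
and so $x^{k+1}\le n(n+k+1)^k$. Dividing by $n^{k+1}$ completes the proof.
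\end{IEEEproof}

\end{document}
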